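\documentclass{article}
\usepackage{amsmath,amssymb,bm,geometry}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\be}{\bm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Cube-Root Confidence Intervals for a Signal Coordinate\\ at the Weak Recovery Threshold of Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Debiased confidence intervals in phase retrieval are built around a good initial estimator of the whole signal. In this paper, we determine how short an interval for one coordinate can be when so many small coordinates are present that initial estimators cease to be informative. Consider $n$ Gaussian measurements of a unit vector in $\mathbb{R}^p$ with noise level at most $1/2$, and let $\delta$ be the relative excess of $n/p$ over the weak recovery threshold. The minimax length is of order $(|\delta|/n)^{1/4}$ below the threshold, $n^{-1/3}$ in the window $|\delta|\le n^{-1/3}$, and $(n\delta)^{-1/2}$ just above it. The upper and lower bounds match up to constants. In particular, $n=p/2$ noiseless measurements locate a coordinate, up to sign, to within order $n^{-1/3}$ and no better. We also find the order of the best attainable correlation with the signal throughout the transition, and show that it determines the length.
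\end{abstract}

\section{Introduction}
Phase retrieval asks for a signal from measurements that record only intensities, as in crystallography and optical imaging. We work with the real Gaussian model
\begin{equation}
y_j=(\bx_j^T\bbeta)^2+\varepsilon_j,\qquad j=1,\cdots,n,
\label{model}
\end{equation}
where $\bx_j\sim N(0,I_p)$ and $\varepsilon_j\sim N(0,\sigma^2)$ are all independent. The parameter of interest is one coordinate $\beta_k$, which is identified up to sign.

Yao \cite{yao} constructed intervals of length of order $n^{-1/2}$ for this parameter. The construction applies the bias correction of high-dimensional linear regression \cite{zz,vdg} to thresholded Wirtinger flow \cite{clm}. That work emphasizes that $p$ may exceed $n$ and that many small nonzero coordinates may be present. It also needs an accurate initial estimator, which it secures by assuming $n\gtrsim s^2\log(np)$ for a signal with $s$ nonzero coordinates. These two features pull against each other. If all $p$ coordinates may be nonzero, then every initial estimator loses its correlation with $\bbeta$ as $p/n$ grows. In linear regression with the same design this would be harmless, because $n^{-1}\sum_jx_{jk}y_j$ is root-$n$ consistent in any dimension. In model (\ref{model}) that average has mean zero.

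The point at which correlation is lost is called the weak recovery threshold. Following Lu and Li \cite{luli}, Mondelli and Montanari \cite{mm} showed that a spectral estimator is correlated with the signal when $n/p$ tends to a limit above an explicit number $1/J$. They also showed that no estimator does better as $\sigma\to0$, where $1/J\to1/2$. Limiting Bayes errors are studied in \cite{bkmmz,mlkz}, and recent work treats randomly initialized message passing \cite{csx} and multi-index models \cite{kmp}. These results concern a fixed limit of $n/p$. They give no rate at the threshold itself, where the overlap is explicitly left open in \cite{kmp}.

Finer results exist for spiked random matrices. There the transition of the top eigenvalue has a window of width $n^{-1/3}$ \cite{bbp,bv}, and the top eigenvector inside the window is described in \cite{bw}. Posterior overlaps at a fixed distance below the threshold are controlled in \cite{ekj}. The results inside the window describe particular spectral statistics, and do not bound what an arbitrary procedure can do.

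Despite this literature, it seems not to have been asked what becomes of the confidence interval for $\beta_k$ as the initial estimator fades. In this paper, we answer that question in the minimax sense of \cite{cg}. Put $\delta=Jn/p-1$. For all $\delta$ up to a small positive constant, the shortest valid interval has length of order
\begin{equation}
\ell_n=\begin{cases}
(|\delta|/n)^{1/4}, & \delta<-n^{-1/3},\\
n^{-1/3}, & |\delta|\le n^{-1/3},\\
(n\delta)^{-1/2}, & \delta>n^{-1/3}.
\end{cases}
\label{rate}
\end{equation}
Thus root-$n$ inference ends exactly at the threshold. However, the rate is already polynomially better than $n^{-1/4}$ at the threshold, although no estimator is yet correlated with the signal in the limit.

The upper bound averages unbiased estimators formed from chains of distinct observations. Such statistics come from the work on self-avoiding walks \cite{mas,hs} and on estimating learnability \cite{kv}. We need their covariances for chains as long as $n^{1/3}$ or more. The lower bound reveals a weak Gaussian hint about the signal and derives a Riccati inequality in the strength of the hint. The use of side information to control posterior fluctuations goes back to \cite{mon}, and that of differential inequalities in an external field to bound critical exponents goes back to \cite{ab}. We also use the cavity method, as in \cite{ekj}, and a conditional form of the second moment bound of \cite{mm}.

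Section 2 constructs the interval, and Section 3 states the results. Section 4 discusses their limits. The proofs are in Section 5, with two auxiliary lemmas in the Appendix.

\section{Methodology}
We take $\sigma\ge0$ as known and $\|\bbeta\|_2=1$, and write $D$ for the data. The target is $|\beta_k|$. In \cite{yao} the sign is instead fixed by the initial estimator. An interval for $\pm\beta_k$ under any such convention gives an interval for $|\beta_k|$ that is no longer, so our lower bound covers all conventions.

\subsection{An unbiased estimator from each observation}
Let $z\sim N(0,1)$ and $y=z^2+\varepsilon$. Define
\begin{equation}
T(y)=\E[z^2-1\mid y],\qquad J=\E T(y)^2,\qquad \lambda=1+\delta=\frac{Jn}{p}.
\end{equation}
Comparison with the best linear predictor of $z^2$ gives $4/(2+\sigma^2)\le J\le2$. Without noise, $T(y)=y-1$ and $J=2$. The part of $\bx_j$ orthogonal to $\bbeta$ is independent of $(\bx_j^T\bbeta,y_j)$, and $\E[T(y)(z^2-1)]=J$. Hence
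\[
A_j=J^{-1}T(y_j)(\bx_j\bx_j^T-I)\qquad\text{satisfies}\qquad \E A_j=P:=\bbeta\bbeta^T .
\]
The average of the $(k,k)$ entries estimates $\beta_k^2$ to within $n^{-1/2}$, and so $|\beta_k|$ to within $n^{-1/4}$.

\subsection{Averaging over chains}
Since $P^m=P$, a product of distinct $A_j$'s is also unbiased. With $(n)_m=n(n-1)\cdots(n-m+1)$, let
\begin{equation}
U_m=\frac1{(n)_m}\sum_{j_1,\cdots,j_m\ \mathrm{distinct}}A_{j_1}\cdots A_{j_m},\qquad
H_L=\frac1L\sum_{m=1}^LU_m,\qquad \hat\theta_L=\be_k^TH_L\be_k .
\end{equation}
At the threshold, and for small $\beta_k$, the terms $\be_k^TU_m\be_k$ have comparable variances and are nearly uncorrelated. Averaging therefore helps. How far it can be pushed is governed by
\begin{equation}
\Lambda_L=\sum_{m=1}^L\lambda^{-m},\qquad \rho_L=\frac{L^2\Lambda_L}{p}.
\end{equation}

\subsection{Choice of the chain length}
Long chains suit a small coordinate and short chains suit a large one. We choose the length by a stopping rule in the spirit of Lepski \cite{lep}. Let $L_0$ equal $1/|\delta|$, $n^{1/3}$ and $\sqrt{n\delta}$ in the three cases of (\ref{rate}). For a small constant $\gamma\in(0,1/2)$, let $L_*$ be the largest power of two not exceeding $\max(1,\gamma L_0)$. Let $\hat L$ be the first $L\in\{1,2,4,\cdots,L_*\}$ with $\hat\theta_L\ge L^{-2}$, and $\hat L=L_*$ if there is none. Our estimator of $|\beta_k|$ is
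\begin{equation}
\hat b_k=\sqrt{\max(\hat\theta_{\hat L},0)}.
\end{equation}

\section{Theoretical Result}
Fix $\alpha\in(0,1/2)$. The global assumptions are
\begin{equation}
\|\bbeta\|_2=1,\qquad 0\le\sigma\le\tfrac12,\qquad n\ge n_0(\alpha).
\label{assumption}
\end{equation}
The range of $\sigma$ includes the noise-to-signal ratios in Table 1 of \cite{yao}. It gives $J\ge16/9$. The letters $K$ and $c$ denote positive constants that depend at most on $\alpha$ and may change from line to line.

\begin{theorem}\label{thm-1}
Assume (\ref{assumption}) and $\delta\le1$.

$\bm{(i)}$ There is $c_1>0$ with the following property. If $\lambda\ge1/2$, $\lambda^{-L}\le4$ and $\rho_L\le c_1$, then for every unit vector $\bv$,
\begin{equation}
\Var(\bv^TH_L\bv)\le K\rho_L\big((\bv^T\bbeta)^2+L^{-2}\big)^2 .
\label{variance}
\end{equation}

$\bm{(ii)}$ For suitable $\gamma=\gamma(\alpha)$ and $K$, and for every $\bbeta$ and $k$,
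\[
\Prob_{\bbeta}\Big\{|\beta_k|\in[\hat b_k-K\ell_n,\ \hat b_k+K\ell_n]\Big\}\ge1-\alpha .
\]
\end{theorem}

$\bm{Remark\ 3.1}$ Theorem \ref{thm-1} holds, with the same proof, for any fixed $\sigma$ if the constants may depend on $\sigma$. When $\delta>1$, one can append independent Gaussian columns to the design until $\delta\in[1/2,1]$. This gives length $O(n^{-1/2})$.

The next theorem shows that $\ell_n$ cannot be improved, and relates it to the best possible initial estimator. For $\bbeta$ uniform on the sphere, define
\begin{equation}
\cR_n=\E\big\|\E[\bbeta\bbeta^T\mid D]\big\|_F^2=\sup_{H}\frac{(\E\,\bbeta^TH\bbeta)^2}{\E\|H\|_F^2}.
\label{defR}
\end{equation}
The supremum is over matrix-valued statistics, and the equality follows from Cauchy--Schwarz. Thus $\cR_n$ is the best squared correlation with $\bbeta\bbeta^T$, and $1-\cR_n$ is the minimum mean squared error.

\begin{theorem}\label{thm-2}
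There is $\delta_0=\delta_0(\alpha)>0$ such that the following holds under (\ref{assumption}) whenever $\delta\le\delta_0$.

$\bm{(i)}$ If $\delta>-1/2$, then $c\le n^2\ell_n^4\,\cR_n\le K$. That is, $\cR_n$ is of order
\[
\frac1{n|\delta|},\qquad n^{-2/3},\qquad \delta^2
\]
in the three cases of (\ref{rate}).

$\bm{(ii)}$ Let $\mathcal C$ be any interval, possibly randomized, with $\Prob_{\bbeta}\{|\beta_k|\in\mathcal C\}\ge1-\alpha$ for all unit $\bbeta$. Then
\[
\sup_{\|\bbeta\|_2=1}\E_{\bbeta}\,\mathrm{length}(\mathcal C)\ge c\,\ell_n .
\]
If $\delta>-1/2$, the supremum can be replaced by the average over the sphere.
\end{theorem}

$\bm{Remark\ 3.2}$ The two theorems show that the minimax length is of order $\ell_n$. Near the threshold this is $n^{-1/2}\cR_n^{-1/4}$. Taking $H=\tilde{\bbeta}\tilde{\bbeta}^T$ in (\ref{defR}) shows that inside the window every unit-vector estimator has $\E(\tilde{\bbeta}^T\bbeta)^2\le Kn^{-1/3}$.

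$\bm{Remark\ 3.3}$ The $s$-sparse unit vectors contain the unit sphere of $\mathbb{R}^s$. So part (ii) applies to sparse phase retrieval in any ambient dimension, with $\delta=Jn/s-1$, even when the support is known.

\section{Discussion}
We have found the order of the shortest confidence interval for a coordinate across the whole transition from informative to uninformative initial estimators. The exponents are $1/2$, $1/3$ and $1/4$, and no logarithmic factors appear.

Some questions remain. Our estimator is explicit, but we do not know how to compute it in polynomial time near the threshold, and we report no simulations. Does a polynomial-time statistic attain $n^{-1/3}$? We have also taken the norm of the signal as known. The lower bound persists when it is unknown, but we have not analyzed the estimator in that case. Finally, we obtain orders rather than constants. It would be interesting to find the limit of $n^{2/3}\cR_n$ as a function of $n^{1/3}\delta$.

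\section{Proofs}

{\sc Proof of Theorem \ref{thm-1}.}

$\bm{(i)}$ Write $\rho=\rho_L$ and $b=|\bv^T\bbeta|$. Since $\Lambda_L\ge1/\lambda\ge1/2$,
\begin{equation}
L^2/p\le2\rho,\qquad L^2/n\le2\rho .
\label{small}
\end{equation}
Change the sign of $\bbeta$ if necessary, and take an orthonormal basis in which $\bbeta=(1,0,\cdots,0)$ and $\bv=(b,\sqrt{1-b^2},0,\cdots,0)$. Put $B_j=A_j-P$.

The entries of $B=B_1$ on and above the diagonal are uncorrelated. Indeed, given the first coordinate of $\bx_1$ and $y_1$, they are multiples of distinct Hermite polynomials in the other coordinates. Outside the first row and column their variances are $1/J$ off the diagonal and $2/J$ on it. The remaining variances are bounded. So there is a constant $w\ge1$ such that, with $\Omega=\mathrm{diag}(w,1,\cdots,1)$,
\begin{equation}
0\le\E B_{il}B_{i'l'}\le J^{-1}(\Omega_{ii'}\Omega_{ll'}+\Omega_{il'}\Omega_{li'}).
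\label{tensor}
\end{equation}

\emph{Expansion.} Substitute $A_j=P+B_j$ in $U_m$ and $U_{m'}$. Two resulting products are uncorrelated unless they contain the same set of $B_j$'s. Therefore
\begin{equation}
\Cov(\bv^TU_m\bv,\bv^TU_{m'}\bv)=\sum_{r\ge1}\frac1{(n)_r}\sum_\pi\E\big[(\bv^TW_\pi\bv)(\bv^TW'_\pi\bv)\big].
\label{hoeffding}
\end{equation}
Here $\pi$ matches $r$ positions of a word of length $m$ with $r$ positions of a word of length $m'$. The products $W_\pi$ and $W'_\pi$ have $P$ at the unmatched positions, and one independent copy of $B$ for each matched pair.

The entries of $P$ and $\bv$ are nonnegative, so we may replace each covariance by the right side of (\ref{tensor}). Its two terms are the two \emph{orientations} of a matched pair. The resulting sum over matrix indices is described by a graph. Its vertices are the gaps before, between and after the letters of each word. A matched pair gives two edges, each carrying $\Omega$. They join the two gaps beside one letter to the two gaps beside the other, in the same or the reversed order. A letter $P$ attaches the vector $\bbeta$ to both adjacent gaps, and each end of a word attaches $\bv$. Every gap has exactly two edges or attached vectors in total, so the components are cycles and paths. The sum factorizes over them. A cycle with $l$ edges contributes $\tr\Omega^l=p-1+w^l\le pw^l$. A path with $l$ edges contributes at most $w^l$.

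\emph{Weight of a configuration.} We group the matched letters as in the breakpoint analysis of signed permutations \cite{bp}. A cycle with two edges occurs exactly when two neighboring letters are matched to two neighboring letters, with both orientations agreeing with their order. Join such letters into maximal \emph{blocks}. If there are $j$ blocks in each word, then there are $r-j$ two-edge cycles and $2j$ other edges.

The unmatched letters of each word form $j-1$ inner and two outer \emph{stretches}, possibly empty. Let $a_1$ and $a_2$ count the empty inner stretches in the two words, and let $a=a_1+a_2\le2(j-1)$. Let $d\le4$ count the nonempty outer stretches. The graph is bipartite, so every other cycle has at least four gaps. Each of these gaps is an empty inner stretch, so there are at most $a/4$ such cycles. Each nonempty outer stretch gives an isolated gap with value $\bv^T\bbeta=b$. By (\ref{small}), for small $c_1$ the weight of an oriented matching in (\ref{hoeffding}) is at most
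\begin{equation}
2(nJ)^{-r}(p-1+w^2)^{r-j}w^{2j}p^{a/4}b^d\le4\lambda^{-r}w^{2j}p^{a/4-j}b^d .
\label{weight}
\end{equation}

\emph{Counting.} We sum over all $m,m'\le L$ at once. Fix $j\le L$ and one of the at most $4^{j+1}$ patterns of empty stretches. Let $g$ and $g'$ be the numbers of nonempty stretches in the two words, so that $g+g'=2j-2-a+d$. The lengths of these stretches can be chosen in at most $L^{g+g'}/(g!\,g'!)$ ways. The order and orientations of the blocks can be chosen in at most $2^jj!$ ways. Since $g\ge j-1-a_1$ and $g'\ge j-1-a_2$,
\[
\frac{j!}{g!\,g'!}\le j^{1+\min(a_1,a_2)}\le j^{1+a/2}.
\]
The sum of $\lambda^{-r}$ over the block lengths is at most
\[
\min\Big\{\Lambda_L^j,\ 4\binom Lj\Big\}\le4\bar\Lambda^j,\qquad \bar\Lambda=\min(\Lambda_L,3L/j).
\]
The total of (\ref{weight}) for this $j$ and this pattern is thus at most
\[
16j(2w^2)^j\,\frac{(bL)^d}{L^2}\Big(\frac{\bar\Lambda L^2}{p}\Big)^{j-a/2}\Big(\frac{\bar\Lambda^2j^2}{p}\Big)^{a/4}.
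\]
The two bases are at most $\rho$ and $9L^2/p\le18\rho$. Their exponents add to $j-a/4\ge(j+1)/2$. Also $(bL)^d\le(1+b^2L^2)^2$. Hence
\[
L^2\Var(\bv^TH_L\bv)\le\frac{(1+b^2L^2)^2}{L^2}\sum_{j\ge1}K^j\rho^{(j+1)/2},
\]
which gives (\ref{variance}) when $c_1$ is small.

\bigbreak
$\bm{(ii)}$ Let $b=|\beta_k|$. If $\lambda<1/2$, then $L_*=1$ and $\Var\hat\theta_1\le K/n$. The claim follows from Chebyshev's inequality and $|\hat b_k-b|^2\le|\hat\theta_1-b^2|$.

Now let $\lambda\ge1/2$, so that $p\asymp n$. For $L\le L_0$ we have $\lambda^{-L}\le4$ and $\Lambda_L\le4L$. If $\delta>0$, we also have $\Lambda_L\le1/\delta$. In each case of (\ref{rate}) these bounds give
\begin{equation}
\rho_{L_*}\le K(\gamma^2+n^{-2/3}),\qquad \rho_{L_*}^{1/4}/L_*\le K\gamma^{-1/2}\ell_n .
\label{Lstar}
\end{equation}
Since $\rho_{2L}\ge4\rho_L$, part (i) and Chebyshev's inequality show that
\[
|\hat\theta_L-b^2|\le\tfrac14(b^2+L^{-2})\qquad\text{for all }L\in\{1,2,4,\cdots,L_*\}
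\]
with probability at least $1-K\rho_{L_*}$. Choose $\gamma$ so that $\rho_{L_*}\le c_1$ and this probability is at least $1-\alpha/2$.

On this event, the condition $\hat\theta_L\ge L^{-2}$ holds if $bL\ge3/2$ and fails if $bL\le3/4$. So $b\hat L<3$, and either $b\hat L>3/4$ or $\hat L=L_*$. This leaves at most three deterministic values of $\hat L$. With probability at least $1-\alpha/2$, each of them satisfies $|\hat\theta_L-b^2|\le K\sqrt{\rho_L}/L^2$.

If $\hat L=L_*$, taking square roots gives $|\hat b_k-b|\le K\rho_{L_*}^{1/4}/L_*$. Otherwise
\[
|\hat b_k-b|\le\frac{|\hat\theta_{\hat L}-b^2|}{b}\le K\sqrt{\frac{\Lambda_{\hat L}}p}\le K\sqrt{\frac{\Lambda_{L_*}}p}=\frac{K\sqrt{\rho_{L_*}}}{L_*}.
\]
In both cases (\ref{Lstar}) finishes the proof. $\hfill\square$

\bigbreak
{\sc Preparation for Theorem \ref{thm-2}.}

Assume $-1/2<\delta\le\delta_0\le1/2$, so that $n\le p\le4n$. Until the end of Lemma \ref{lem-q}, assume also $\sigma>0$. No constant will depend on $\sigma$.

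Let $\bbeta$ be uniform on the sphere. In addition to $D$, reveal the hint $\bu_t=t\bbeta+\sqrt t\,\bm g$, where $\bm g\sim N(0,I_p)$ is independent of everything else. Write $\av\cdot$ for the posterior average given $(D,\bu_t)$, and $R$ for the inner product of two independent posterior draws. Set
\[
\bmu=\av{\bbeta},\qquad \Gamma=\av{\bbeta\bbeta^T}-\bmu\bmu^T,\qquad r_i=\av{R^i}=\|\av{\bbeta^{\otimes i}}\|^2,\qquad q(t)=\E r_1 .
\]
Lemma \ref{lem-channel}, applied conditionally on $D$, and the triangle inequality give
\begin{equation}
q'(t)=\E\|\Gamma\|_F^2,\qquad r_2\le2r_1^2+2\|\Gamma\|_F^2 .
\label{qprime}
\end{equation}

Let $h_i$ be the orthonormal Hermite polynomials. We use $h_i'=\sqrt i\,h_{i-1}$, $zh_i=\sqrt{i+1}\,h_{i+1}+\sqrt i\,h_{i-1}$, and $\E h_i(\bx^T\bv)h_l(\bx^T\bv')=1_{i=l}(\bv^T\bv')^i$ for unit vectors. Let $\psi(y,z)$ be the density of $y$ given $z$, divided by the marginal density of $y$. A prime on $\psi$ denotes $\partial_z$. Then
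\[
\psi(y,z)=\sum_{i\ge0}\zeta_i(y)h_i(z),\qquad \zeta_i(y)=\E[h_i(z)\mid y].
\]
Here $\zeta_0=1$, $\zeta_2=T/\sqrt2$, $\zeta_i=0$ for odd $i$, and $\E\zeta_i^2\le1$. Finally, put
\begin{equation}
f_y(r)=\sum_{i\ge0}\zeta_i(y)^2r^i,\qquad \Psi(r)=\E\sqrt{f_y(r)} .
\label{defPsi}
\end{equation}

The first lemma excludes overlaps of constant size.

\begin{lemma}\label{lem-rough}
Fix $\eta\in(0,1/2]$ and let $\omega=\av{1_{|R|>\eta}(1-R^2)^{-4}}$. If $\delta\le\eta^2/600$, $t\le n^{2/3}$ and $n$ is large, then $\E\omega\le e^{-c_\eta n}$ for some $c_\eta>0$.
\end{lemma}

\emph{Proof.} Let $Q_0$ be the law under which the $\bx_j$'s and the $y_j$'s have their marginal laws, $\bu_t\sim N(0,tI_p)$, and all of them are independent. The likelihood ratio is $Z_{\bbeta}=e^{\bu_t^T\bbeta-t/2}\prod_j\psi(y_j,\bx_j^T\bbeta)$. Let $Z$ be its prior average. For a set $\mathcal S$ of pairs, let $Z(\mathcal S)$ be the prior integral of $Z_{\bbeta}Z_{\bbeta'}$ over $\mathcal S$. Then $Z(\mathcal S)\le Z^2$. Jensen's inequality, applied conditionally on the $y_j$'s, gives
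\[
\E\av{1_{\mathcal S}}=\E_{Q_0}\frac{Z(\mathcal S)}Z\le\E_{Q_0}\sqrt{Z(\mathcal S)}
\le\E\Big(\iint_{\mathcal S}e^{tR}\prod_jf_{y_j}(R)\,d\bbeta\,d\bbeta'\Big)^{1/2}.
\]
Take $\mathcal S=\{a\le-\log(1-R^2)<a+1/p\}$ with $a\ge-\log(1-\eta^2)$. Under the prior, $1-R^2$ is $\mathrm{Beta}(\frac{p-1}2,\frac12)$, so $\mathcal S$ has mass at most $e^{-(p-1)a/2}$. The function $f_y$ increases with $|r|$. By Lemma \ref{lem-scalar},
\[
\log\E\av{1_{\mathcal S}}\le\frac t2-\frac{(p-1)a}4+\Big(\frac{nJ}4-\frac{n\eta^2}{144}\Big)\Big(a+\frac1p\Big)\le\frac t2+K-\frac{n\eta^2a}{300}.
\]
The last step uses $nJ-p=p\delta\le n\eta^2/150$. Multiply the resulting bound by $e^{4(a+1/p)}$ and sum over consecutive slices. $\hfill\square$

Now add one observation $(\bx,y)$, and let $\bmu^+$ be the new posterior mean. With $z=\bx^T\bbeta$, define
\begin{equation}
\mathcal W=\E\Big[\frac{\psi'(y,z)}{\psi(y,z)}\,(\bx-z\bbeta)^T\bmu^+\ \Big|\ D,\bu_t\Big].
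\label{defW}
\end{equation}
The negative quadratic term in the next lemma is the source of the exponent $1/3$.

\begin{lemma}\label{lem-cavity}
For a suitable absolute constant $\eta$,
\[
\mathcal W\le Jr_1-2r_1^2+\|\Gamma\|_F^2+K\omega .
\]
\end{lemma}

\emph{Proof.} Condition on $(D,\bu_t)$. Put $\tau=\sum_{i\ge3}i^3r_i$ and $S=r_2+\tau$. Splitting at $|R|=\eta$ gives
\begin{equation}
\tau\le K(\eta r_2+\omega),\qquad r_1\le\eta+\omega .
\label{split}
\end{equation}
So we may assume $\tau<\infty$. Let $Q$ be the law under which $\bx$ and $y$ are independent with their marginal laws, and let $\|\cdot\|_Q$ be its $L^2$ norm. We have $\bmu^+=\av{\bbeta\psi}/\av\psi$ and $\hat z:=\bx^T\bmu^+=\av{z\psi}/\av\psi$. Thus
\begin{equation}
\mathcal W=\E_Q\big[\hat z\av{\psi'}\big]-\E_Q\big[\av{\bbeta z\psi'}^T\bmu^+\big].
\label{twoterms}
\end{equation}

\emph{Hermite expansions.} Let $a_i=\av{h_i(\bx^T\bbeta)}$, so that $a_1=\bx^T\bmu$. Both $a_i$ and $\av{\bbeta h_i(\bx^T\bbeta)}$ have pure Hermite degree $i$ in $\bx$. Their squared norms are $r_i$ and $r_{i+1}$. The recurrences for $h_i$ give
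\begin{gather*}
\av\psi=1+F,\qquad F=\sum_{i\ge2}\zeta_ia_i,\\
\av{z\psi}=(1+T)a_1+E_1,\quad \av{\psi'}=Ta_1+E_2,\quad \av{\bbeta\psi}=\bmu+E_3,\quad \av{\bbeta z\psi'}=T\bmu+E_4 .
\end{gather*}
For each $y$, the remainders $E_1,E_2$ contain only degrees at least three, and $E_3,E_4$ only degrees at least two. The coefficient in degree $i$ has second moment $O(i^2)$. Hence $\|E_l\|_Q^2\le K\tau$ for $l=1,\cdots,4$.

\emph{Two bounds.} For a unit vector $\bv$, multiplication by $\bv^T\bx$ is the sum of $\partial_{\bv}$ and its adjoint. So $\E_{\bx}(\bv^T\bx)^2F^2\le4\sum_{i\ge2}(i+1)\zeta_i^2r_i$. Also $\E(1+y^2)\zeta_i^2\le\E(1+\sigma^2+z^4)h_i(z)^2\le Ki^2$. Therefore
\begin{equation}
\E_Q\big[(1+y^2)(1+(\bv^T\bx)^2)F^2\big]\le KS .
\label{weighted}
\end{equation}
Next, $\psi$ is a decreasing function of $|y-z^2|$ for fixed $y$. Chebyshev's association inequality gives $\av{|y-z^2|\psi}\le\av{|y-z^2|}\av\psi$. The same holds with the $N(0,1)$ law of $z$ in place of $\av\cdot$. Consequently
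\begin{equation}
\hat z^2\le\av{z^2\psi}/\av\psi\le2|y|+\av{z^2},\qquad 0\le1+T\le2|y|+1 .
\label{assoc}
\end{equation}
Combining (\ref{weighted}) and (\ref{assoc}), we get
\[
\|\hat zF\|_Q+\|TF\|_Q\le K\sqrt S,\qquad \|Ta_1F\|_Q\le K\sqrt{r_1S}.
\]

\emph{The first term of (\ref{twoterms}).} Since $\hat z(1+F)=\av{z\psi}$,
\[
\Delta:=\hat z-(1+T)a_1=E_1-\hat zF,\qquad \|\Delta\|_Q\le K\sqrt S .
\]
We use $\E T=0$, the orthogonality of $E_1$ and $E_2$ to $a_1$, and both expressions for $\Delta$:
\begin{align*}
\E_Q[\hat z\av{\psi'}]&=Jr_1+\E_Q[\Delta Ta_1]+\E_Q[\Delta E_2]\\
&=Jr_1-\E_Q[(1+T)Ta_1^2F]-\E_Q[\Delta Ta_1F]+\E_Q[\Delta E_2].
\end{align*}
Only the degree-two part of $F$ contributes to the second term, and $\E a_1^2a_2=\sqrt2\av{(\bmu^T\bbeta)^2}$. Hence
\[
\E_Q[(1+T)Ta_1^2F]=\E[(1+T)T^2]\,\av{(\bmu^T\bbeta)^2}\ge J^2r_1^2 .
\]
Here we applied Cauchy--Schwarz with the weight $1+T\ge0$, which has mean one and satisfies $\E(1+T)T=J$. The last two terms are at most $K\sqrt{r_1}\,S$ and $K\sqrt{S\tau}$ in absolute value.

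\emph{The second term of (\ref{twoterms}).} We have $\bmu^+-\bmu=E_3-F\bmu^+$ and $\|\bmu^+\|_2\le1$, so $\|\bmu^+-\bmu\|_Q\le K\sqrt S$. The functions $F$, $E_3$ and $E_4$ have mean zero for each $y$, and $\E T=0$. Therefore
\[
\E_Q\big[\av{\bbeta z\psi'}^T\bmu^+\big]=\E_Q\big[E_4^T(\bmu^+-\bmu)\big]-\E_Q\big[TF\bmu^T(\bmu^+-\bmu)\big].
\]
This is at most $K(\sqrt{S\tau}+\sqrt{r_1}\,S)$ in absolute value.

Collecting the terms and using (\ref{split}) with $r_1,r_2\le1$, we obtain
\[
\mathcal W\le Jr_1-J^2r_1^2+K\big(\sqrt{r_1}\,S+\sqrt{S\tau}\big)\le Jr_1-J^2r_1^2+K\big(\sqrt\eta\,r_2+\omega/\sqrt\eta\big).
\]
Fix $\eta$ with $K\sqrt\eta\le1/2$. The lemma follows from (\ref{qprime}) and $J^2>3$. $\hfill\square$

\begin{lemma}\label{lem-q}
Let $t_*=n\ell_n^2$, $-1/2<\delta\le\delta_0$ with $\delta_0$ small, and $0\le\sigma\le1/2$. Then $q(t_*)\le K/t_*$ and $\cR_n\le K/t_*^2$.
\end{lemma}

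\emph{Proof.} \emph{A differential inequality.} For a smooth function $G$ on the sphere, integration by parts gives $(p-1)\int\bbeta\,G=\int(I-\bbeta\bbeta^T)\nabla G$. Apply this to the posterior density based on $n+1$ observations and the hint. Take the inner product with $\bmu^+$ and then the expectation. By Bayes' rule the posterior draw may be replaced by the true signal. The observations are exchangeable, so
\[
(p-1)\E\|\bmu^+\|_2^2=\sqrt t\,\E\big[\bm g^T(I-\bbeta\bbeta^T)\bmu^+\big]+(n+1)\E\mathcal W .
\]
The Jacobian of $\bmu^+$ in $\bu_t$ is the posterior covariance $\Gamma^+$. By Gaussian integration by parts, the first term on the right equals $t\,\E\tr[(I-\bbeta\bbeta^T)\Gamma^+]\le t$. The left side is at least $(p-1)q(t)$ by Jensen's inequality.

Insert Lemmas \ref{lem-rough} and \ref{lem-cavity}, and note that $(n+1)J-(p-1)\le p\delta+3$ and $q\le1$. For $1\le t\le n^{2/3}$ we get
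\begin{equation}
2q^2\le2\E r_1^2\le q'+\frac{5t}n+\delta'q,\qquad \delta'=\frac{p\delta}{n+1}.
\label{riccati}
\end{equation}
Here $|\delta|/2\le|\delta'|\le4|\delta|$. Jensen's inequality also gives $\cR_n\le\E r_2$. By (\ref{qprime}) and (\ref{riccati}), it follows that $\cR_n\le3q'+5t/n+4\delta_+q$. Averaging over $t\in[t_1/2,t_1]$ yields
\begin{equation}
\cR_n\le\frac{6q(t_1)}{t_1}+\frac{5t_1}n+4\delta_+q(t_1),\qquad 2\le t_1\le n^{2/3}.
\label{Rbound}
\end{equation}

\emph{The case $\delta\ge-n^{-1/3}$.} Here $t_*^3\le n$ and $\delta\le1/t_*$. Suppose that $q(t_*)>10/t_*$. Since $q$ is nondecreasing, on $[t_*,2t_*]$ we have
\[
5t/n+\delta'q\le10/t_*^2+4q/t_*\le q^2 .
\]
Then (\ref{riccati}) gives $(1/q)'\le-1$ on this interval. So $1/q(t_*)\ge t_*$, a contradiction. Hence $q(t_*)\le10/t_*$, and (\ref{Rbound}) with $t_1=t_*$ gives $\cR_n\le K/t_*^2$.

\emph{The case $\delta<-n^{-1/3}$.} Put $a=-\delta'\ge n^{-1/3}/2$ and $\varphi(t)=q(t)-\frac5n(t/a+1/a^2)$. By (\ref{riccati}), $\varphi'\ge a\varphi$. Since $\varphi(n^{2/3})\le1$, we have $\varphi(t)\le e^{-a(n^{2/3}-t)}\le1/n$ for $1\le t\le\sqrt n$. In this range,
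\[
q(t)\le\frac{K(t+1/|\delta|)}{n|\delta|}.
\]
At $t=t_*=\sqrt{n|\delta|}\ge1/|\delta|$ this is at most $K/t_*$. Taking $t_1=1/|\delta|$ in (\ref{Rbound}) gives $\cR_n\le K/(n|\delta|)=K/t_*^2$.

\emph{The noiseless case.} Fix $n$ and $p$, and let $\sigma\downarrow0$. Then $J\to2$ from below, so $\delta$ is eventually in the allowed range and $t_*$ converges. We can write $q(t)$ as the supremum of $\E[2\bbeta^T\phi-\|\phi\|_2^2]$ over bounded continuous functions $\phi(D,\bu_t)$. So $q$ is lower semicontinuous in $(\sigma,t)$. The same holds for $\cR_n$, and both bounds pass to $\sigma=0$. $\hfill\square$

\bigbreak
{\sc Proof of Theorem \ref{thm-2}.}

$\bm{(i)}$ The upper bound is in Lemma \ref{lem-q}. For the lower bound, take $H=H_{L_*}$ in (\ref{defR}). This matrix is symmetric and has mean $P$, so $\cR_n\ge1/\E\|H\|_F^2$. If $\bv$ is uniform on the sphere and $M$ is symmetric, then
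\[
\E_{\bv}(\bv^TM\bv)^2=\frac{2\|M\|_F^2+(\tr M)^2}{p(p+2)}.
\]
Apply this to $M=H-P$ and to $M=P$, and average (\ref{variance}) over $\bv$. With (\ref{Lstar}) we obtain
\[
\E\|H\|_F^2=1+\E\|H-P\|_F^2\le1+Kp^2\rho_{L_*}(p^{-2}+L_*^{-4})\le Kn^2\ell_n^4 .
\]

\bigbreak
$\bm{(ii)}$ First let $\delta>-1/2$. Put $\alpha'=(1-2\alpha)/3$ and $t=c_2t_*$, where $c_2\in(0,1)$. The hint and the data are independent given $\bbeta$. By Lemmas \ref{lem-channel} and \ref{lem-q}, their mutual information satisfies
\[
I(\bu_t;D)=I(\bu_t;\bbeta)-I(\bu_t;\bbeta\mid D)\le\frac t2-\frac12\int_0^t(1-q)\le\frac{t\,q(t_*)}2\le Kc_2 .
\]
Let $\bu'$ be a copy of $\bu_t$ that is independent of $(\bbeta,D)$. By Pinsker's inequality, we can fix $c_2$ so that the laws of $(D,\bu_t)$ and $(D,\bu')$ are within $\alpha'$ in total variation.

For a unit vector $\bv$, choose measurably an orthogonal matrix $O$ with $O\bv=\be_k$. Let $\mathcal C(\bv)$ be the interval computed from the rotated data $(O\bx_j,y_j)_{j\le n}$. These data follow (\ref{model}) with signal $O\bbeta$, whose $k$th coordinate is $\bv^T\bbeta$. Take $\bv=\bu_t/\|\bu_t\|_2$ and $\bv'=\bu'/\|\bu'\|_2$. Both are independent of $D$ given $\bbeta$. Hence $\mathcal C(\bv)$ contains $|\bv^T\bbeta|$, and $\mathcal C(\bv')$ contains $|\bv'^T\bbeta|$, each with probability at least $1-\alpha$.

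Since $t\le p$, Chebyshev's inequality gives $\bu_t^T\bbeta\ge t/2$ and $\|\bu_t\|_2\le3\sqrt{tp}$ with probability at least $1-K/t$. On that event $\bv^T\bbeta\ge\frac16\sqrt{t/p}$. On the other hand $\E(\bv'^T\bbeta)^2=1/p$, so $|\bv'^T\bbeta|\le\frac1{12}\sqrt{t/p}$ with probability at least $1-144/t$.

By the total variation bound, $\mathcal C(\bv')$ therefore contains both a point that is at least $\frac16\sqrt{t/p}$ and a point that is at most $\frac1{12}\sqrt{t/p}$, with probability at least $1-2\alpha-\alpha'-K/t$. Since $t_*\ge\min(n^{1/3},1/\delta_0)$, this probability is at least $\alpha'$ when $\delta_0$ is small and $n$ is large. Thus
\[
\E\,\mathrm{length}(\mathcal C(\bv'))\ge\frac{\alpha'}{12}\sqrt{\frac tp}\ge c\,\ell_n .
\]
The rotation used in $\mathcal C(\bv')$ is independent of $(\bbeta,D)$. So the left side is the expected length of $\mathcal C$ averaged over the sphere.

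If $\delta\le-1/2$, restrict to signals supported on a fixed set of $\lceil3Jn/2\rceil$ coordinates that contains $k$. The other columns of the design then act only as external randomization. The restricted problem has $\delta=-1/3+o(1)$, and the case already proved gives the bound $cn^{-1/4}\ge c\,\ell_n$. $\hfill\square$

\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{lemma}{0}

The first lemma collects two known identities for the Gaussian channel. The second is the one-dimensional inequality used in Lemma \ref{lem-rough}.

\begin{lemma}\label{lem-channel}\cite{gsv,pp}
Let $\bm\xi$ be a bounded random vector, let $\bu_t=t\bm\xi+\sqrt t\,\bm g$ with $\bm g$ an independent standard Gaussian vector, and let $\Gamma_t=\Cov(\bm\xi\mid\bu_t)$. Then
\[
I(\bm\xi;\bu_t)=\frac12\int_0^t\E\tr\Gamma_s\,ds,\qquad \frac d{dt}\E\tr\Gamma_t=-\E\|\Gamma_t\|_F^2 .
\]
\end{lemma}

\begin{lemma}\label{lem-scalar}
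If $J\ge16/9$, then the function in (\ref{defPsi}) satisfies $\Psi(r)^2\le(1-r^2)^{-J/2+r^2/72}$ for $0\le r<1$.
\end{lemma}

\emph{Proof.} Write $u=r^2$, $f=f_y(r)$ and $\kappa=J/2=\E\zeta_2^2\in[8/9,1]$.

\emph{The case $u\le1/5$.} In this range $-\log(1-u)/(1-u)\le u+2u^2$. Also $1-(1-u)^{1-\kappa}\le-(1-\kappa)\log(1-u)$. Hence
\[
\E f\le\frac1{1-u}-(1-\kappa)u\le(1-u)^{-\kappa}+\tfrac29u^2 .
\]
Since $\Psi^2=\E f-\Var\sqrt f$, we need a lower bound on the variance. We have
\[
\sqrt f\ge\sqrt{1+u\zeta_2^2}\ge\sqrt{1-\tfrac94u}+\tfrac32u\zeta_2,\qquad
\Psi\le(1-u)^{-1/2}\le\sqrt{1-\tfrac94u}+\tfrac32\sqrt2\,u .
\]
The second inequality is Cauchy--Schwarz. The last compares a convex function with a concave one, and it holds at $u=0$ and $u=1/5$. So $\Var\sqrt f\ge\frac94u^2\,\E(\zeta_2-\sqrt2)_+^2$.

The function $(\cdot-\sqrt2)_+^2$ has a $2$-Lipschitz derivative, and $\zeta_2=\E[h_2\mid y]$. Therefore
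\[
\E(\zeta_2-\sqrt2)_+^2\ge\E(h_2-\sqrt2)_+^2-\E(h_2-\zeta_2)^2=6\,\Prob(z>\sqrt3)-(1-\kappa)>0.249-\tfrac19 .
\]
Thus $\Var\sqrt f\ge0.3u^2$, and
\[
\Psi^2\le(1-u)^{-\kappa}-0.07u^2\le(1-u)^{-\kappa}e^{-0.056u^2}.
\]
This is enough, because $-\log(1-u)\le1.25u$.

\emph{The case $u\ge1/5$.} The quantity $\sqrt f$ is a Euclidean norm of the sequence $(\zeta_i)$. By conditional Jensen and Mehler's formula, $\Psi\le\E\sqrt{G(z)}$, where
\[
G(z)=\sum_{i\ \mathrm{even}}r^ih_i(z)^2=\frac{e^{rz^2/(1+r)}+e^{-rz^2/(1-r)}}{2\sqrt{1-u}} .
\]
Cauchy--Schwarz gives $\Psi^2\le\E[e^{z^2/8}]\,\E[G(z)e^{-z^2/8}]$. Put $a=\frac{1-r}{1+r}+\frac14$ and $b=\frac{1+r}{1-r}+\frac14$. Then $ab\ge25/16$ and $1/a+1/b=8(5+3u)/(25-9u)$. Evaluating the Gaussian integrals, we get
\[
\Psi^4\le\frac{(a^{-1/2}+b^{-1/2})^2}{3(1-u)}\le\frac1{1-u}\cdot\frac{16(25+3u)}{15(25-9u)} .
\]
At $u=1/5$ the last factor is below $1.178$, while $(1-u)^{-3/4}>1.182$. The logarithmic derivative of that factor is at most $\frac3{25}+\frac9{16}<\frac34$. So it stays below $(1-u)^{-3/4}$ on $[1/5,1)$. Hence $\Psi^2\le(1-u)^{-7/8}$, and $\frac78=\frac89-\frac1{72}\le\kappa-\frac u{72}$. $\hfill\square$

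\end{document}
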